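# The Price of Locality in Private Near Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a trusted curator can improve on local differential privacy when publishing a data structure that reports the users near a query. In every $N$-point metric space, we show that an interactive local protocol with $O(\log N)$ users matches the accuracy, error rate, and privacy of any curator, up to arbitrarily small slack and a factor $3$ in the approximation. The constant $3$ is optimal. On the unit sphere in $\mathbb R^d$ it improves to $1$, with $O(d\log N)$ users. Interaction is essential: over all $d$-dimensional norms it lowers the optimal approximation from $\Theta(\sqrt d)$ to $\Theta(\log d)$ under differential privacy, and from $\Theta(d)$ to $\Theta(\sqrt d)$ under metric privacy.

**Keywords:** approximate near neighbor search, local differential privacy, metric privacy, interactive protocols

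## 1 Introduction

A near neighbor index over user data answers a query with the identifiers of the users close to it. If the index is published, it has to hide each user's position while still reporting that user to the right queries.

Aumüller and Jensen [4] study this task on the unit sphere in the local model. They prove that, for a constant privacy budget, an accurate search also reports a constant fraction of the far users. They contrast this with the much smaller error available in the central model [1, 3]. The central results, however, concern *counting* neighbors. This leaves a basic question: if a trusted curator must also report identifiers, how much better can it do?

A curator does have an advantage. Accuracy is required for each close user, whereas error is summed over the dataset, so a curator can tailor the index to the data. A local server could first estimate a histogram of the data, but on a domain of size $N$ that takes $\mathrm{poly}(N)$ users, which is exponential in the dimension.

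We show that the curator's advantage is exactly a factor of three in the approximation. Specifically, we (i) give a metric space in which a curator performs exact search with small error, while local protocols need $\Omega(\sqrt N)$ users to beat random guessing at any approximation below $3$ (Section 3), (ii) design LocalHedge, an interactive local protocol that imitates an arbitrary curator (Sections 4 and 5), (iii) prove that it loses a factor $3+\gamma$ in every metric space and $1+\gamma$ in Euclidean space, for any $\gamma>0$ (Section 6), and (iv) determine the optimal approximation over $d$-dimensional norms, with and without interaction (Section 7). Theorem 6.3 is the main result, and Section 9 discusses earlier work.

The mechanisms of [4, 12] use a single round. For general norms, standard one-round mechanisms give approximation $O(\sqrt d)$ under differential privacy and $O(d)$ under metric privacy. We improve both bounds and show that no one-round protocol can. Our results are statistical: they compare worst-case error rates, and LocalHedge is not computationally efficient.

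## 2 Preliminaries

### 2.1 Problem Statement

Data and queries come from a metric space $(\mathcal X,\rho)$ with $N\ge2$ points. For $d$-dimensional vectors stored with $w$ bits per coordinate, $\log N=O(dw)$. User $i\in[n]$ holds $x_i\in\mathcal X$, and $S=(x_1,\dots,x_n)$. Identifiers are public.

Let $0<r\le R$. A randomized data structure *solves $(r,R,P)$-ANN* if, for every $S$ and every query $q$, each user with $\rho(x_i,q)\le r$ belongs to $\mathtt{search}(q)$ with probability at least $P$. Its *error* is the number of reported users with $\rho(x_i,q)>R$. It has *error rate* $Q$ if the expected error is at most $Qn$ for every $S$ and $q$. We call $R/r$ the *approximation*.

Reporting each user with probability $P$ gives the trivial error rate $P$. The $(\alpha,\beta,P)$-ANN problem of [4] corresponds to $\mathcal X\subset\mathbb S^{d-1}$, $r=\sqrt{2-2\alpha}$, and $R=\sqrt{2-2\beta}$.

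For a distribution $\nu$ we write $\nu[f]=\mathbb E_{x\sim\nu}f(x)$. We write $\mathrm{TV}$ for total variation distance and $t_+$ for $\max\{t,0\}$.

### 2.2 Differential Privacy

**Definition 2.1** (Extended differential privacy [6, 12]). *Let $\xi\colon\mathcal X^2\to\mathbb R_{\ge0}$. A mechanism $\mathcal C$ on $\mathcal X^n$ is $(\xi,\delta)$-XDP if, for all $S,S'$ that differ only at one user $i$, and all events $E$,*
$$\Pr[\mathcal C(S)\in E]\le e^{\xi(x_i,x_i')}\Pr[\mathcal C(S')\in E]+\delta .$$
*When $\delta=0$, we call it $\varepsilon$-DP if $\xi\equiv\varepsilon$, and $\varepsilon$-metric private if $\xi=\varepsilon\rho$.*

The definition is preserved by post-processing and by input-independent mixtures.

A *curator* is any such mechanism whose output is the data structure. In a *local protocol*, the server exchanges finitely many rounds of messages with the users. Each user's messages come from finite sets and depend only on her input, her own coins, and the transcript so far. The transcript includes the server's coins and must satisfy Definition 2.1. The data structure is computed from the transcript.

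A protocol has *one round* if all users speak simultaneously, possibly using public coins. Every local protocol can be run by a curator. When $\delta=0$, privacy continues to hold for almost every fixed value of the server's coins.

## 3 A Lower Bound for Local Protocols

For a prime $p$, let $\mathcal X_p$ consist of the points and lines of the projective plane of order $p$, so $N=2(p^2+p+1)$. Distinct elements of the same type are at distance $2$. A point and a line are at distance $3$ if they are incident, and at distance $1$ otherwise. Two steps of length $1$ preserve the type, so the triangle inequality holds.

**Theorem 3.1.** *The following hold on $\mathcal X_p$.*

*(a) For every $\eta\in(0,1/2)$, there is an $O(\log(1/\eta))$-DP curator that solves $(1,1,1-2\eta)$-ANN with expected error at most $3\eta n+O(\eta^{-1}\log N)$.*

*(b) For $1\le R<3$, every $\varepsilon$-DP local protocol that solves $(1,R,P)$-ANN has error rate at least $P-1/p-e^{\varepsilon}\sqrt{n/p}$.*

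*Proof.* (a) Let $F(v)$ be the set of elements incident with $v$. Then $|F(u)\cap F(v)|\le1$ for $u\ne v$. Put $J=\lceil1/\eta\rceil$, and give each tuple $(v_1,\dots,v_J)\in\mathcal X_p^J$ the score
$$\max_q\ \#\Big\{i: x_i\in F(q)\setminus\bigcup_j F(v_j)\Big\}.$$
Choosing the $v_j$ greedily gives score at most $n/J$, since otherwise each of the $J$ steps would cover more than $n/J$ new users. The score has sensitivity $1$. By Lemma A.2, a $1$-DP selection has expected score at most $\eta n+2J\ln N$.

The curator publishes the selected tuple and a uniformly random function $h\colon\mathcal X_p\to[J]$. The *label* of $x$ consists of its type, the value $h(x)$, and the first $j$ with $x\in F(v_j)$, where $j=0$ if there is none. For each user, the curator publishes the true label with probability $1-\eta$ and a uniformly random label otherwise. The total privacy loss is at most $1+\ln(2J(J+1)/\eta)$.

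Given $q$, a label of the same type is reported if its hash value is $h(q)$. A label of the opposite type is reported unless $j\ge1$ and its hash value equals $h(y)$ for some $y\in F(q)\cap F(v_j)$.

Consider a user with input $x$ whose true label was published.

- If $x=q$, she is reported. Any other user of that type is reported with probability $1/J$.
- If $\rho(x,q)=1$ and $j=0$, she is reported. If $j\ge1$, then $v_j\ne q$, so there is at most one candidate $y$, and $y\neq x$. She is missed with probability at most $1/J$.
- If $x\in F(q)$, she is reported only when $j=0$. The score bounds the number of such users.

Random labels add at most $\eta$ to each failure probability, which proves (a).

(b) Let $\Pi_0$ be the transcript distribution when the inputs are independent uniform points. Let $\Pi_\ell$ be the distribution when they are independent uniform points on the line $\ell$.

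Fix the server's coins. The probability of a transcript $z$ factors as $\prod_i p_i(z\mid x_i)$. For every possible $z$, privacy implies that each $p_i(z\mid\cdot)$ varies by a factor of at most $e^\varepsilon$. Let $w_i$ be this function, normalized to have mean $1$ over the points. Then $e^{-\varepsilon}\le w_i\le e^\varepsilon$ and $\operatorname{Var}w_i\le e^\varepsilon$.

Write $1+u_i(\ell)$ for the average of $w_i$ on $\ell$, so that
$$\Pi_\ell(z)/\Pi_0(z)=\prod_i(1+u_i(\ell)).$$
The incidence matrix $M$ satisfies $M^\top M=pI+\mathbf 1\mathbf 1^\top$. For a uniform line, it follows that
$$\mathbb E_\ell u_i=0,\qquad \mathbb E_\ell u_i^2=\frac{p}{(p+1)^2}\operatorname{Var}w_i\le\frac{e^\varepsilon}{p}.$$
Since $-\ln(1+u)\le-u+u^2/(1+u)$ and $1+u_i\ge e^{-\varepsilon}$, we obtain $\mathbb E_\ell\,\mathrm{KL}(\Pi_0\|\Pi_\ell)\le ne^{2\varepsilon}/p$. Averaging over the coins and applying Pinsker's inequality gives a line with $\mathrm{TV}(\Pi_0,\Pi_\ell)\le e^\varepsilon\sqrt{n/p}$.

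Use this line as the query. Under $\Pi_0$, each user is at distance $1$ from it with probability at least $1-1/p$, so the expected reported fraction is at least $P-1/p$. Under $\Pi_\ell$, that fraction decreases by at most the total variation distance, and every user is at distance $3$. ∎

All nonzero distances in $\mathcal X_p$ lie in $[1,3]$. The theorem therefore also holds for metric privacy, with $3\varepsilon$ in place of $\varepsilon$ in the bound of (b).

## 4 LocalHedge Data Structure

A user's effect on the search results is described by the set of queries that report her. We let users send this set directly. Our first ingredient is a way to generate it when the data distribution is known.

**Definition 4.1.** *An $(r,R,P,Q)$-informed family assigns to every distribution $\nu$ on $\mathcal X$ a mechanism $\mathcal M_\nu\colon\mathcal X\to2^{\mathcal X}$. Writing $a_\nu(x,q)=\Pr[q\in\mathcal M_\nu(x)]$, we require:*

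- *$a_\nu(x,q)\ge P$ whenever $\rho(x,q)\le r$.*
- *$\mathbb E_{x\sim\nu}\big[a_\nu(x,q)\mathbf 1\{\rho(x,q)>R\}\big]\le Q$ for every $q$.*

*The family is $(\xi,\delta)$-XDP if every $\mathcal M_\nu$ is.*

**Lemma 4.2.** *Suppose that, for some number $m$ of users, a $(\xi,\delta)$-XDP curator solves $(r,R,P)$-ANN with error rate $Q$. Then a $(\xi,\delta)$-XDP $(r,R,P,Q)$-informed family exists.*

*Proof.* On input $x$, place $x$ at a uniform position $I\in[m]$ and fill the other positions with independent samples from $\nu$. Run the curator and output $\{q:I\in\mathtt{search}(q)\}$. Privacy and accuracy hold for every choice of $I$ and of the other inputs. If $x\sim\nu$, the dataset has law $\nu^m$ and is independent of $I$. The expectation in Definition 4.1 is then the curator's expected error divided by $m$. ∎

A wrong guess for $\nu$ thus harms neither privacy nor accuracy. It can increase the error, and the server cannot see which reports are errors. Our second ingredient estimates this from one additional bit.

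**Definition 4.3.** *Let $B\ge1$. An $(R,R',\eta,B)$-probe for $\nu$ is a random triple of functions $s\colon\mathcal X\to[-1,1]$ and $u,v\colon\mathcal X\to[-B,B]$. Writing $\varphi_\nu(x,q)=\mathbb E[u(q)+v(q)s(x)]$, we require for all $x,y,q$:*

- *$|s(x)-s(y)|\le\min\{1,\rho(x,y)/R\}$ for every realization of $s$.*
- *$\mathbf 1\{\rho(x,q)>R'\}\le\varphi_\nu(x,q)\le2$.*
- *$\mathbb E_{x\sim\nu}\big(\varphi_\nu(x,q)-\mathbf 1\{\rho(x,q)>R\}\big)_+\le\eta$.*

Algorithm 1 maintains two distributions by multiplicative weights. The distribution $\lambda_t$ moves toward queries that appear to have large error. The distribution $\nu_t$ moves toward inputs that could cause error on those queries. The second update uses only quantities known to the server.

> **Algorithm 1: LocalHedge construction procedure**
>
> **Data:** an informed family; a probe for each $\nu$; parameters $\gamma,\eta\in(0,1]$.
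>
> 1. Set $H=3B/\gamma$, $T=\lceil8H^2\eta^{-2}\ln N\rceil$, and $\kappa=\eta/(2H^2)$. Let $\nu_1,\lambda_1$ be uniform on $\mathcal X$.
> 2. For $t=1,\dots,\min\{T,n\}$:
>    - The server picks a uniform user $i$ who has not spoken, draws $(s,u,v)$ from the probe for $\nu_t$, and announces $\nu_t$ and $s$.
>    - User $i$ sends $A_i\sim\mathcal M_{\nu_t}(x_i)$ and an independent sign $b\in\{-1,1\}$ with mean $\gamma s(x_i)/2$.
>    - The server computes, for all $q$ and $x$,
>    $$h_t(q)=\mathbf 1\{q\in A_i\}\Big(u(q)+\frac{2b}{\gamma}v(q)\Big),\qquad g_t(x)=\sum_q\lambda_t(q)\,a_{\nu_t}(x,q)\,\varphi_{\nu_t}(x,q).$$
>    - It sets $\lambda_{t+1}\propto\lambda_te^{\kappa h_t}$ and $\nu_{t+1}\propto\nu_te^{\kappa g_t}$.
> 3. Each remaining user $i$ draws $t\in[T]$ uniformly and sends $A_i\sim\mathcal M_{\nu_t}(x_i)$.

> **Algorithm 2: LocalHedge query procedure**
>
> Given $q$, return $\{i:q\in A_i\}$.

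## 5 The Framework and its Analysis

**Theorem 5.1.** *Run LocalHedge with a $(\xi,\delta)$-XDP $(r,R,P,Q)$-informed family and $(R,R',\eta,B)$-probes. Then it is $(\xi+\gamma\min\{1,\rho/R\},\delta)$-XDP and solves $(r,R',P)$-ANN with expected error at most*
$$(Q+2\eta)n+5T,\qquad T=\big\lceil72B^2(\gamma\eta)^{-2}\ln N\big\rceil .$$

*Proof.* **Privacy.** The sign takes its two values with probabilities $(1\pm\gamma s(x)/2)/2$. The logarithm is $2$-Lipschitz on $[1/2,3/2]$, so the privacy loss of the sign between inputs $x$ and $y$ is at most $\gamma|s(x)-s(y)|$. Composition with $\mathcal M_{\nu_t}$ gives the stated guarantee for a user's message, conditional on any history. Each user speaks once. The history before her message does not depend on her input, and everything after it is post-processing.

**Accuracy.** Conditional on the history, each $A_i$ comes from a member of the informed family or a mixture of members. A close user is therefore reported with probability at least $P$.

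**Error.** We may assume $n>T$. Let $\mu$ be the empirical distribution of $S$, and put
$$f_t(x,q)=a_{\nu_t}(x,q)\,\varphi_{\nu_t}(x,q)\in[0,2].$$
Definitions 4.1 and 4.3 give $\nu_t[f_t(\cdot,q)]\le Q+\eta$ for every $q$. Hence $\nu_t[g_t]\le Q+\eta$.

Both $g_t$ and $h_t$ take values in $[-H,H]$, and $(\ln N)/\kappa+\kappa H^2T/2\le\eta T/2$. By Lemma A.1, every execution satisfies
$$\sum_t\mu[g_t]\le\max_x\sum_tg_t(x)\le(Q+\eta)T+\frac{\eta T}2,\tag{1}$$
$$\sum_th_t(q)\le\sum_t\lambda_t[h_t]+\frac{\eta T}2\qquad\text{for every }q.\tag{2}$$

Condition on the first $t-1$ rounds, which determine $\lambda_t$, $f_t$, and $g_t$. Let $\mu_t$ be the empirical distribution of the users who have not yet spoken. Given the chosen user, $A_i$ is independent of the probe and the sign. The conditional mean of $h_t(q)$ is therefore $\mu_t[f_t(\cdot,q)]$.

Since $\mathrm{TV}(\mu_t,\mu)\le T/n$, this mean is within $2T/n$ of $\mu[f_t(\cdot,q)]$. Averaging over $q\sim\lambda_t$ shows that the conditional mean of $\lambda_t[h_t]$ is within $2T/n$ of $\mu[g_t]$. Taking expectations in (2) and applying (1), we get
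$$\mathbb E\,\frac1T\sum_t\mu[f_t(\cdot,q)]\le Q+2\eta+\frac{4T}n.\tag{3}$$

The first $T$ users contribute at most $T$ errors. Given their rounds, a remaining user $i$ contributes an error with probability at most $\frac1T\sum_tf_t(x_i,q)$, because $\varphi_{\nu_t}$ dominates the indicator of $\rho>R'$. These bounds are nonnegative, so we may sum them over all $n$ users and apply (3). ∎

### 5.1 Time, space, and communication complexity

LocalHedge uses at most $T+1$ rounds, independently of $n$. Each user sends one set and at most one sign. With the family of Lemma 4.2, the simulated data structure and the position $I$ describe the set. Given the tables $a_{\nu_t}$ and $\varphi_{\nu_t}$, an update takes $O(N^2)$ arithmetic operations, and storing the distributions takes $O(TN)$ numbers. These costs are exponential in the dimension for vector data.

## 6 Implementation via Distance Probes

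### 6.1 Arbitrary metric spaces

If the ball around $q$ has little mass under $\nu$, we can afford to count every report as an error. Otherwise, a sample from $\nu$ often lands in that ball and can stand in for $q$.

**Lemma 6.1.** *For $\gamma,\eta\in(0,1]$, every $\nu$ has an $(R,(3+\gamma)R,\eta,1/(\gamma\eta))$-probe.*

*Proof.* Draw $z\sim\nu$ and set
$$s(x)=\min\big\{\gamma,\ (\rho(x,z)/R-2)_+\big\}.$$
This satisfies the first condition of Definition 4.3. Let $m_q=\nu\{y:\rho(y,q)\le R\}$.

If $m_q\le\eta$, take $u(q)=1$ and $v(q)=0$. Then $\varphi_\nu(\cdot,q)\equiv1$, and the remaining conditions hold.

Otherwise, take $u(q)=0$ and $v(q)=\mathbf 1\{\rho(z,q)\le R\}/(\gamma m_q)$. Then
$$\varphi_\nu(x,q)=\mathbb E\big[s(x)/\gamma\ \big|\ \rho(z,q)\le R\big]\in[0,1].$$
By the triangle inequality, this equals $0$ when $\rho(x,q)\le R$ and $1$ when $\rho(x,q)>(3+\gamma)R$. ∎

### 6.2 Euclidean space

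**Lemma 6.2.** *If $\mathcal X\subset\mathbb R^d$ has the Euclidean metric, then every $\nu$ has an $(R,(1+\gamma)R,\eta,B)$-probe with $B=O_{\gamma,\eta}(\sqrt d)$.*

*Proof.* Let $\psi\colon[0,1]\to[0,1]$ be continuous, equal to $1$ on $[0,e^{-(1+\gamma)^2/2}]$, and equal to $0$ on $[e^{-1/2},1]$. Choose a polynomial $\sum_{k=0}^Kc_kt^k$ within $\eta/4$ of $\psi$ on $[0,1]$. Put
$$W=\sum_k|c_k|,\qquad G=\sqrt{8Wd/\eta},\qquad L=2+\sqrt K\,G.$$
Both $K$ and $W$ depend only on $\gamma$ and $\eta$.

Independently draw $k$ with probability $|c_k|/W$, a standard Gaussian vector $g$, and a uniform $\theta\in[0,2\pi]$. Define
$$\chi(x)=\mathbf 1\{\|g\|_2\le G\}\cos\big(\sqrt k\,\langle g,x\rangle/R+\theta\big),$$
and set $s=\chi/L$, $v=2WL\operatorname{sign}(c_k)\chi$, and $u\equiv\eta/2$. The choice of $L$ gives the first probe condition, and $|v|=O_{\gamma,\eta}(\sqrt d)$.

Let $t=\exp(-\|x-q\|_2^2/(2R^2))$. Without the indicator in $\chi$, we would have $\mathbb E[2\chi(x)\chi(q)\mid k]=t^k$, and hence $\mathbb E[v(q)s(x)]=\sum_kc_kt^k$. By Markov's inequality, the indicator changes this expectation by at most $2Wd/G^2=\eta/4$. Consequently,
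$$\psi(t)\le\varphi_\nu(x,q)\le\psi(t)+\eta,$$
which implies the other two conditions. ∎

### 6.3 Matching the curator

Combining Lemma 4.2 and Theorem 5.1 with these probes proves our main result.

**Theorem 6.3.** *Suppose that, for some number of users, a $(\xi,\delta)$-XDP curator solves $(r,R,P)$-ANN on $\mathcal X$ with error rate $Q$. Let $\gamma,\eta\in(0,1]$. Then, for every $n$, there is a $(\xi+\gamma\min\{1,\rho/R\},\delta)$-XDP local protocol that solves $(r,R',P)$-ANN with expected error at most $(Q+2\eta)n+5T$, where:*

*(a) $R'=(3+\gamma)R$ and $T=O((\gamma\eta)^{-4}\log N)$ in every metric space;*

*(b) $R'=(1+\gamma)R$ and $T=O_{\gamma,\eta}(d\log N)$ in $d$-dimensional Euclidean space.*

*Each user speaks once, and there are at most $T+1$ rounds.*

By Theorem 3.1, the constant $3$ cannot be lowered. This remains true if the local protocol is allowed $o(\sqrt N)$ users and any constant privacy budget.

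In the setting of [4], part (b) reads as follows.

**Corollary 6.4.** *Let $\mathcal X\subset\mathbb S^{d-1}$, and suppose an $(\varepsilon\|x-y\|_2,\delta)$-XDP curator solves $(\alpha,\beta,P)$-ANN with error rate $Q$. Fix $\varepsilon'>\varepsilon$, $\beta'<\beta$, and $Q'>Q$. Then an $(\varepsilon'\|x-y\|_2,\delta)$-XDP local protocol solves $(\alpha,\beta',P)$-ANN with error rate $Q'$ whenever $n\ge Cd\log N$. The constant $C$ depends only on $\varepsilon'-\varepsilon$, $Q'-Q$, $\beta$, and $\beta'$.*

## 7 Interaction in Normed Spaces

Write $\operatorname{logit}t=\ln(t/(1-t))$. Fix $\varepsilon>0$ and $0<Q<P<1$ with $\operatorname{logit}P-\operatorname{logit}Q<\varepsilon$. Constants in this section may depend on these three numbers.

The *optimal approximation* of a norm is the infimum of those $c$ for which, on every finite subset and for some $n$, one can privately solve $(1,c,P)$-ANN with error rate $Q$.

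**Theorem 7.1.** *As $d\to\infty$, the optimal approximation is as follows.*

| Privacy | Norm on $\mathbb R^d$ | One round | Interactive | Curator |
|---|---|---|---|---|
| $\varepsilon$-DP | worst case, and $\ell_\infty$ | $\Theta(\sqrt d)$ | $\Theta(\log d)$ | $\Theta(\log d)$ |
| $\varepsilon$-metric | worst case | $\Theta(d)$ | $\Theta(\sqrt d)$ | $\Theta(\sqrt d)$ |
| $\varepsilon$-metric | $\ell_\infty$ | $\Theta(d)$ | $\Theta(\log d)$ | $\Theta(\log d)$ |

*The interactive upper bounds hold for every $n\ge C\log N$. The lower bounds hold for every $n$.*

The lower bounds are proved in Appendix B. For the upper bounds we build informed families from random *clusterings*, meaning families of disjoint subsets of $\mathcal X$, called cells. The next lemma adapts the partitioning arguments of [2, 18].

**Lemma 7.2.** *Let $\eta\in(0,1)$ and let $\nu$ be a distribution on a finite subset $\mathcal X$ of a $d$-dimensional normed space. There is a random clustering such that:*

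*(i) any $x,y$ with $\|x-y\|\le1$, including $x=y$, share a cell with probability at least $1-\eta$;*

*(ii) for every $q$, the points that share a cell with $q$ and have distance more than $c$ from it have expected $\nu$-mass at most $\eta$.*

*We may require either that (A) the cells cover $\mathcal X$ and $c=O_\eta(\log d)$, or that (B) distinct cells are at distance at least $4$ and $c=O_\eta(\sqrt d)$. For $\ell_\infty$, (B) holds with $c=O_\eta(\log d)$.*

*Proof.* We use the minimax theorem. Fix nonnegative weights $\omega$ on ordered pairs at distance at most $1$, and $\lambda$ on queries, with combined total $1$. It suffices to find one clustering with
$$\omega(\text{pairs not sharing a cell})+\sum_q\lambda(q)\,\nu\{x\text{ in the cell of }q:\|x-q\|>c\}\le\eta.\tag{4}$$
Define
$$\pi(x)=\frac1N+\nu(x)+\lambda(x)+\sum_y\big(\omega(x,y)+\omega(y,x)\big),$$
so that $\pi(\mathcal X)\le4$. Put $\theta=\eta/3$ and $\sigma=\eta/(12\log_2(8/\theta))$.

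A *split* replaces a cell $C$ by two disjoint nonempty subsets $C_1,C_2$. In case (A), they must cover $C$, and the cost is the $\omega$-weight of the pairs they separate. In case (B), they must be at distance at least $4$, and the cost is $\pi(C\setminus(C_1\cup C_2))$. A split is *sparse* if it costs at most $\sigma\min\{\pi(C_1),\pi(C_2)\}$. Starting from $\mathcal X$, perform sparse splits on cells of mass above $\theta$ for as long as possible.

Charge each split to its lighter part, in proportion to $\pi$. Whenever a point is charged, the mass of its cell at least halves. It is thus charged at most $\log_2(8/\theta)$ times, and the total cost is at most $\eta/3$. This bounds the first term of (4): in case (B), a close pair can be broken only by discarding an endpoint. Cells of mass at most $\theta$ contribute at most $\eta/3$ to the second term.

Every other cell $C$ has no sparse split. We claim that independent samples $x,y$ from $\pi$ conditioned on $C$ satisfy $\mathbb E\|x-y\|\le\Delta$, where $\Delta$ has the order stated for $c$. Since $\lambda,\nu\le\pi$, Markov's inequality then bounds the remaining part of (4) by $\sum_C\pi(C)^2\Delta/c\le16\Delta/c$. Taking $c=48\Delta/\eta$ finishes the proof. It remains to establish the claim.

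*Case (A).* Consider the chain on $C$ that moves from $x$ to $y\ne x$ with probability $(\omega(x,y)+\omega(y,x))/\pi(x)$ and otherwise stays put. It is reversible for $\pi$, has conductance at least $\sigma$, and takes steps of length at most $1$. Apply Lemma A.3 to the map $f$ of Theorem A.4:
$$\mathbb E\|x-y\|\le\mathbb E\|f(x)-f(y)\|_2^2=O(\sigma^{-2}\log d).$$

*Case (B).* Let $\ell$ be a linear functional of norm at most $1$, with median $m$ on $C$. For $t\ge m$, consider the parts $\{\ell\le t\}$ and $\{\ell>t+4\}$. Either the second part is empty, or they form a split that is not sparse. In both cases,
$$\Pr[\ell>t]\ge(1+\sigma)\Pr[\ell>t+4].$$
Treating the lower tail in the same way gives $\Pr[|\ell-m|>4j]\le2(1+\sigma)^{-j}$ for all integers $j\ge0$. For $\ell_\infty$, a union bound over the coordinates yields $\Delta=O(\sigma^{-1}\log d)$.

For a general norm, every such $\ell$ has variance $O(\sigma^{-2})$. Let $\Sigma$ be the covariance of $x$, inverted on its range. By Cauchy–Schwarz,
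$$\|x-\mathbb Ex\|=\sup_\ell\ell(x-\mathbb Ex)\le O(\sigma^{-1})\,\|\Sigma^{-1/2}(x-\mathbb Ex)\|_2.$$
The last norm has second moment at most $d$, so $\Delta=O(\sigma^{-1}\sqrt d)$. ∎

*Proof of the upper bounds in Theorem 7.1.* Choose $P'\in(P,1)$, $Q'\in(0,Q)$, and $\gamma,\eta\in(0,1)$ such that
$$\Lambda:=\operatorname{logit}P'-\operatorname{logit}Q'\le\varepsilon-\gamma,\qquad(1-\eta)P'\ge P,\qquad Q'+5\eta\le Q.$$

The mechanism $\mathcal M_\nu(x)$ draws a clustering from Lemma 7.2 and outputs a union of cells. It includes each cell $C$ independently, with a probability whose logit is $\operatorname{logit}Q'+\Lambda w_C(x)$.

- For DP, use (A) and $w_C=\mathbf 1_C$. Changing the input at most swaps two probabilities $P'$ and $Q'$, so the mechanism is $\Lambda$-DP.
- For metric privacy, use (B) and $w_C(x)=(1-\operatorname{dist}(x,C)/2)_+$. At most one weight is positive at any point, so $\sum_C|w_C(x)-w_C(y)|\le\|x-y\|$. Bernoulli log-probabilities are $1$-Lipschitz in the logit, so the mechanism is $\Lambda$-metric private.

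In both cases, (i) gives accuracy $(1-\eta)P'$. The probability of including $q$ exceeds $Q'$ only if $x$ shares its cell or lies in no cell. By (i) and (ii), the family is therefore $(1,c,P,Q'+2\eta)$-informed. Theorem 5.1 and Lemma 6.1 give a protocol with privacy parameter $\varepsilon$, approximation at most $4c$, and error rate $Q$ once $n\ge5T/\eta$.

The one-round bounds are standard. For DP, John's theorem lets us assume $\|x\|_2\le\|x\|\le\sqrt d\|x\|_2$. Cut a Gaussian projection into randomly shifted intervals of length $1/\eta$ [8]. This partition satisfies (i) and (ii) with $c=\sqrt d/\eta^2$ for all $\nu$ at once, so the mechanism above needs no interaction.

For metric privacy, add noise with density proportional to $e^{-\varepsilon\|y\|}$ [15]. Its expected norm is $d/\varepsilon$. Report a user if her noisy point is within $1+d/(\varepsilon\eta)$ of the query. Markov's inequality gives approximation $1+2d/(\varepsilon\eta)$. ∎

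## 8 Conclusion

For reporting near neighbors, removing the trusted curator costs a factor of three in the approximation in the worst metric space. On the sphere the cost is arbitrarily small. Removing interaction can cost much more: for metric privacy in $\ell_\infty^d$, the optimal approximation grows from logarithmic to linear in $d$.

The $\log N$ dependence in Theorem 6.3(a) is optimal up to powers of $\log\log N$ (Appendix B.2). We do not determine how many rounds are necessary, whether interaction helps on the sphere itself, or whether an efficient curator can always be replaced by an efficient local protocol. Our lower bounds are proved for $\delta=0$.

## 9 Related Work

The problem and its error measure are due to Aumüller and Jensen [4]. Fernandes et al. [12] combine locality-sensitive hashing with XDP, and Cui et al. [7] use that approach in a search system. Central-model counting is studied in [1, 3]. Kroshnin and Suvorikova [21] interactively learn a partition from local reports, under a privacy notion restricted to data-dependent regions. We know of no earlier comparison of the local and central models for reporting near neighbors.

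The link between local privacy and statistical queries, and the first separation by interaction, are due to Kasiviswanathan et al. [20]. The closest antecedent of our method is Feldman [11]. He uses multiplicative weights to characterize statistical query complexity, and lines over finite fields to separate fixed-distribution from distribution-independent learning. Theorem 3.1 uses the same incidence structure, with a transcript factorization familiar from work on fully interactive protocols [9, 19].

Solving games by multiplicative weights goes back to [13] and is used for private query release in [14, 17]. What our setting adds is that one private bit suffices to estimate the error of all queries at once, provided the far radius is tripled. Lemma 6.2 uses random Fourier features [26], and the randomization of cells in Section 7 follows RAPPOR [10].

Without privacy, Indyk [18] introduced data-dependent slab cuts for $\ell_\infty$ and identified a different barrier at approximation $3$, arising from subset queries. Andoni et al. [2] obtain data-dependent partitions with approximation $O(\log d)$ for every norm, and Kush et al. [22] relate such partitions to average distortion. These constructions have direct access to the data. The geometric input for our logarithmic bound in general norms is Naor's theorem [24]. Appendix B follows the expansion approach to near neighbor lower bounds [25] and the information argument for $\ell_\infty$ in [5].

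## A Useful tools

**Lemma A.1** (Multiplicative weights). *Let $w_1$ be uniform on $N$ elements and let $w_{t+1}\propto w_te^{\kappa h_t}$, where $|h_t|\le H$. Then*
$$\max_x\sum_{t\le T}h_t(x)\le\sum_{t\le T}w_t[h_t]+\frac{\ln N}\kappa+\frac{\kappa H^2T}2.$$

*Proof.* By Hoeffding's lemma, round $t$ increases $\ln\big(\frac1N\sum_xe^{\kappa\sum_{j\le t}h_j(x)}\big)$ by at most $\kappa w_t[h_t]+\kappa^2H^2/2$. This quantity starts at $0$ and ends at least at $\kappa\max_x\sum_th_t(x)-\ln N$. ∎

**Lemma A.2** (Exponential mechanism [23]). *Given $M$ candidates with scores of sensitivity $1$, sampling with probability proportional to $e^{-\mathrm{score}/2}$ is $1$-DP. The expected score exceeds the minimum by at most $2\ln M$.*

**Lemma A.3** (Poincaré and Cheeger inequalities [27]). *Consider a finite reversible chain with spectral gap $g$. Let $x,y$ be independent stationary samples, and let $x'$ be one step from $x$. Every Hilbert-valued $f$ satisfies*
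$$\mathbb E\|f(x)-f(y)\|_2^2\le g^{-1}\,\mathbb E\|f(x)-f(x')\|_2^2.$$
*If the conductance is at least $\sigma$, then $g\ge\sigma^2/2$.*

**Theorem A.4** (Naor [24]). *There is a universal $C$ such that, for every norm on $\mathbb R^d$, $d\ge2$, and every finitely supported distribution, some $f\colon\mathbb R^d\to\ell_2$ has the following properties. For all $x,y$, $\|f(x)-f(y)\|_2^2\le C(\log d)\|x-y\|$. For independent samples $x,y$, $\mathbb E\|f(x)-f(y)\|_2^2\ge\mathbb E\|x-y\|$.*

## B Omitted proofs

### B.1 Lower bounds for the curator in Theorem 7.1

Let $\mathcal X$ be a regular graph with its shortest-path metric divided by an integer $t$. Apply Lemma 4.2 with $\nu$ uniform, and write $p_A(x)=\Pr[\mathcal M_\nu(x)=A]$. Let $(x,q)$ have uniform marginals and satisfy $\rho(x,q)\le1$. Let $y$ be an independent uniform vertex.

We have $\mathbb E\,a_\nu(x,q)\ge P$ and $\mathbb E\,a_\nu(y,q)\le Q+\Pr[\rho(y,q)\le c]$. Subtracting gives
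$$P-Q\le\Pr[\rho(y,q)\le c]+\sum_A\operatorname{Cov}\big(p_A(x),\mathbf 1_A(q)\big).\tag{5}$$

**Differential privacy.** Take a graph of constant degree $D$ on $d$ vertices whose random walk has all nontrivial eigenvalues in $[-1/2,1/2]$ [16]. The map $x\mapsto(\rho(x,v))_v$ embeds it isometrically in $\ell_\infty^d$.

Let $q$ be the end of a $t$-step walk from $x$. Privacy gives $\operatorname{sd}(p_A)\le e^\varepsilon\nu[p_A]$, so the sum in (5) is at most $2^{-t}e^\varepsilon$. Choose a constant $t$ that makes this at most $(P-Q)/2$. Since $\Pr[\rho(y,q)\le c]\le D^{ct+1}/d$, we get $c=\Omega(\log d)$.

**Metric privacy.** Take $q=x$, and let $g$ be the spectral gap. For $t\ge\varepsilon$, adjacent vertices satisfy $|p_A(x)-p_A(x')|\le(2\varepsilon/t)p_A(x)$. Lemma A.3 gives
$$\operatorname{Var}p_A\le\zeta\,\nu[p_A^2],\qquad\zeta=\frac{2\varepsilon^2}{gt^2}.$$
For $\zeta<1$, this means $\operatorname{sd}(p_A)\le\sqrt{\zeta/(1-\zeta)}\,\nu[p_A]$. Some $t=O(g^{-1/2})$ therefore makes the sum in (5) at most $(P-Q)/2$.

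The expander again gives $c=\Omega(\log d)$ in $\ell_\infty^d$. For the Hamming cube in $\ell_1^d$, we have $g=2/d$, and two random vertices differ in more than $d/3$ coordinates with probability $1-o(1)$. Hence $c\ge d/(3t)=\Omega(\sqrt d)$. ∎

### B.2 Lower bounds for one round in Theorem 7.1

**Lemma B.1.** *Let $k\ge1$ be an integer. For each of the two privacy notions, there are a grid $\mathcal X\subset\ell_\infty^d$ and random points $q,x^+,x^-\in\mathcal X$ with $\|x^+-q\|_\infty\le1$ and $\|x^--q\|_\infty\ge k$, such that every private mechanism $\mathcal M$ on $\mathcal X$ with finitely many outputs satisfies*
$$\mathrm{TV}\big((q,\mathcal M(x^+)),(q,\mathcal M(x^-))\big)\le\begin{cases}2k\sqrt{2\varepsilon/d}&\text{for }\varepsilon\text{-DP},\\ 5k\varepsilon/d&\text{for }\varepsilon\text{-metric privacy}.\end{cases}$$

*Proof.* **Differential privacy.** Let $\mathcal X=\{0,\dots,2k\}^d$. Independently draw uniform $q\in\{0,\dots,2k-1\}^d$, $b\in\{0,1\}^d$, and $j\in[d]$. Set $x^+=q+b$, and obtain $x^-$ by replacing coordinate $j$ with $(q_j+k)\bmod2k$.

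Write $Z=\mathcal M(x^+)$. Independence and privacy give
$$\sum_{l=1}^dI(b_l;Z\mid q)\le I(b;Z\mid q)\le\varepsilon.$$
For fixed $j$ and $q_{-j}$, let $\Pi_a$ be the output law when coordinate $j$ equals $a$ and the other coordinates are $q_{-j}+b_{-j}$. Pinsker's and Jensen's inequalities yield
$$\mathbb E\,\mathrm{TV}(\Pi_{q_j},\Pi_{q_j+1})\le\sqrt{2\varepsilon/d}.$$
Given $q$ and $j$, the laws of $\mathcal M(x^+)$ and $\mathcal M(x^-)$ are mixtures of the $\Pi_a$. Their distance is at most $\sum_{a=0}^{2k-1}\mathrm{TV}(\Pi_a,\Pi_{a+1})$, whose expectation is at most $2k\sqrt{2\varepsilon/d}$.

**Metric privacy.** We may assume $\varepsilon\le d$. Let $\mathcal X=\{0,1/d,\dots,2k\}^d$. Draw uniform $y\in[0,2k)^d$ and $j\in[d]$, and obtain $y'$ by adding $k$ to coordinate $j$ modulo $2k$. Round $y$ down to the grid to get $q=x^+$, and round $y'$ down to get $x^-$.

For each possible output $z$, the function $\ln\Pr[\mathcal M(\cdot)=z]$ is $\varepsilon$-Lipschitz. Extend it to the cube with the same Lipschitz constant, and let $G_z$ be the exponential of the extension. Then $\|\nabla G_z\|_1\le\varepsilon G_z$ almost everywhere, and $\sum_zG_z\le e^{\varepsilon/d}\le3$. Integrating along coordinate $j$ gives
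$$\mathbb E\sum_z|G_z(y)-G_z(y')|\le\frac{2k}d\,\mathbb E\sum_z\|\nabla G_z(y)\|_1\le\frac{6k\varepsilon}d.$$
Each of the two roundings changes the vector $(G_z)_z$ by at most $2\varepsilon/d$ in $\ell_1$. Adding these terms and dividing by two proves the bound. ∎

Now consider a one-round protocol with approximation $c$, and take $k=\lfloor c\rfloor+1$. Draw $q$ and give the users conditionally independent copies of $x^-$, so that all of them are far.

If user $i$ held $x^+$ instead, she would be reported with probability at least $P$. Given $q$ and the public coins, the other messages have the same law in both experiments and are independent of hers. Applying Lemma B.1 for each value of the coins and averaging over users shows that $P-Q$ is at most the bound in that lemma. Thus $c=\Omega(\sqrt d)$ under DP and $c=\Omega(d)$ under metric privacy. This completes the proof of Theorem 7.1. ∎

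**The number of users.** If all $n$ users hold the same point, the entire transcript of an interactive $\varepsilon$-DP protocol is an $n\varepsilon$-DP function of that point. Lemma B.1 then gives $P-Q\le2k\sqrt{2n\varepsilon/d}$ for any approximation below $k$. Hence $n=\Omega(d/k^2)$.

Take $k=\lceil C\log d\rceil$ with $C$ large. By Theorem 7.1, a curator with enough users achieves approximation $k/5$ on this grid, even with slightly smaller $\varepsilon$ and $Q$. Since $\log N=\Theta(d\log\log d)$, matching it as in Theorem 6.3(a) requires $\Omega(\log N/(\log\log N)^3)$ users.
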